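# The memory capacity of learning through blind rewiring

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting wiring diagrams suggests that a neuron with $C$ synapses and $N$ potential partners can store about $\ln(N/C)$ nats per synapse through structural plasticity. We determine how much of this is reachable by *blind* rewiring, in which pruned synapses regrow on random partners and a partner can be evaluated only while it is connected. We assume independent presynaptic rates with a common continuous distribution, and we allow any pruning rule and any decoder that sees the rates of the final partners. If each pattern is shown once and $N\gg C\ln N$, the capacity with $K$ synaptic states is exactly $1+\ln K$ nats per synapse. The wiring thus contributes one nat, however many partners are available. If each synapse decides on its own pruning without seeing the other inputs, the wiring contributes exactly $1-\gamma$ nats, where $\gamma$ is Euler's constant. For an unlimited pool of partners, we also show that $R$ presentations raise the contribution to $\ln R+\ln\ln R+O(1)$, and that the best readout recognizing one pattern at a time obtains between $1$ and $1.443$ bits per synapse from a single presentation.

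## I. Introduction

The formation and elimination of synapses accompany learning in the adult brain (see Fauth et al., 2026, for a review). The main quantitative argument for their importance is combinatorial. A neuron that contacts $C$ out of $N$ candidates has $\binom NC$ possible wirings, or about $\ln(eN/C)$ nats per synapse when $N\gg C$ (Stepanyants et al., 2002). This grows without limit with $N/C$, whereas a synapse with $K$ states holds $\ln K$ nats. Chklovskii et al. (2004) pointed out that the gain may come at the price of slower learning, since useful partners have to be found.

Existing results show that the gain is real when many candidates can be examined. Knoblauch et al. (2010) obtain a logarithmic number of bits per synapse by pruning associative networks. Knoblauch et al. (2014) approach such sparse solutions through synaptic turnover with repeated rehearsal. Xu et al. (2025) estimate by the replica method how optimal selection of inputs raises the capacity of the perceptron. In machine learning, pruning with random regrowth is a standard training method (Bellec et al., 2018; Mocanu et al., 2018), and Kumar et al. (2024) argue that the information held in a sparsity mask acts as an additional parameter count.

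Tiddia, Sergi and Golosio (2023) study a more demanding situation. The in-degree is conserved, each pattern is presented once, and unstabilized connections are replaced by random ones while the patterns arrive. For their Hebbian rule, rewiring increases capacity by about 20%, and the gain hardly depends on how often rewiring takes place. This leaves a basic question. Is the modest gain a weakness of one rule, or is the combinatorial capacity out of reach of every rule of this kind?

A count of candidates does not settle the matter. During $T$ patterns each synaptic site can try $T$ partners, which would allow about $\ln T$ nats per synapse. We show that the true value is one nat, when the rates are independent and the pool of partners is large. The upper bound covers every pruning rule and every readout, and a suitable code attains it. We also find the exact loss when synapses act on their own, and the growth of capacity with rehearsal up to an additive constant. To our knowledge, the capacity of this process, optimized over rules, had not been determined.

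The key observation is that one pass of blind rewiring resamples an initial segment of each row of a fixed random array. This brings the problem within reach of martingale inequalities in reversed time. We use Doob's inequality in the multiparameter form due to Cairoli (1970), and a convex-order bound for random times of the kind proved by Pemantle (1996). Our codes use the binning idea of Gel'fand and Pinsker (1980). The closest information-theoretic model is the rewritable channel of Lastras-Montaño et al. (2008), in which a cell is inspected and redrawn, and capacity is logarithmic in the number of attempts. Here a candidate is revealed gradually, and its activity before the contact remains hidden during that pass.

## II. Model description

We consider one postsynaptic neuron with $C$ synaptic sites, called *slots*, and $N>C$ presynaptic neurons. Neuron $j$ has rate $\nu_{j,t}$ in pattern $t=1,\dots,T$. The rates are independent with a common law $\rho$. For the constructions we assume that $\rho$ has no atoms, as is the case for lognormal rates. The upper bounds hold for every $\rho$.

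A contextual stimulus gives each pattern a label $Y_t\in\{0,1\}$. The labels are independent of each other and of the rates, with $\Pr(Y_t=1)=\alpha\in(0,1)$. We write $h$ for the binary entropy function, and measure information in nats.

Initially the slots contact $C$ distinct random neurons. Training consists of $R$ passes through the patterns $1,\dots,T$. Each presentation has three steps.

1. **Observation.** The rule receives $Y_t$ and the rates of its $C$ current partners.
2. **Pruning.** The rule selects any set of slots.
3. **Regrowth.** In increasing order, each selected slot exchanges its partner for one drawn uniformly from the $N-C$ neurons not connected at that moment.

The rule may be randomized and may remember all its observations. It is *blind*: it receives neither the identities of the partners nor the rates of unconnected neurons. We call it *autonomous* if the decisions for each slot depend only on the labels, the rates observed at that slot, and private randomness.

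By $N=\infty$ we mean that every new partner has never been contacted before. As in the mean-field theory of Tiddia et al. (2023), different connections then carry independent rates. With fixed in-degree, their rule is an autonomous rule with $R=1$.

After training, the working memory of the rule is discarded. What remains is the wiring and a vector of synaptic states $W\in\{1,\dots,K\}^C$, which may be chosen in any way. Let
$$X_{i,t}=\text{rate, in pattern } t,\text{ of the final partner of slot } i .$$
A *decoder* is a fixed function of $(X,W)$. It may therefore use everything that the neuron would receive if all the patterns were presented again.

A load $\kappa$ is *achievable* if, for $C\to\infty$ and $T=\lfloor\kappa C/h(\alpha)\rfloor$, there are rules and decoders that recover all of $Y$ with probability tending to one. The *capacity* is the supremum of the achievable loads, in nats per synapse.

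### A. Motivation of the model choices

The model is generous to the neuron in everything except the search for partners. An upper bound therefore covers stabilization thresholds, synaptic tags, error signals, dendritic nonlinearities and any rewiring schedule. Silent synapses count towards $C$, since they also sample presynaptic activity.

The restriction on the search is essential. When $N/C\to\infty$, a rule that could inspect all $N$ candidates could give each slot a partner whose rates, compared with the median, spell any prescribed binary word of length $(1-\varepsilon)\log_2(N/C)$.

## III. Theoretical derivations

Fix the labels $y$. Let $Q$ be the law of $X$ given $Y=y$, and let $P=\rho^{\otimes CT}$ be its law in the absence of learning. Write $L=dQ/dP$, let $\|\cdot\|_p$ be the norm of $L^p(P)$, and let $D$ denote relative entropy. Define
$$a_R=\inf_{p>1}\frac{p\ln(Rp)}{p-1}.$$
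Differentiation shows that $a_R$ is the root $a\ge1$ of $a-1-\ln a=\ln R$. Thus $a_1=1$, and $a_R=\ln R+\ln\ln R+1+o(1)$ as $R\to\infty$.

**Theorem 1.** *The following hold for every $\rho$, $C$, $T$, $y$ and every blind rule.*

*(i) If $N=\infty$, then $\|L\|_p\le(Rp)^C$ for all $p>1$, and $D(Q\|P)\le Ca_R$.*

*(ii) If $N=\infty$, $R=1$ and the rule is autonomous, then $E_PL^p\le\Gamma(1+p)^C$ for all $p>1$, and $D(Q\|P)\le C(1-\gamma)$.*

*(iii) If $N<\infty$ and $R=1$, put $\eta=C\ln[(T+1)N^2]/(N-C)$. Then $D(Q\|P)\le C(1+\eta+\sqrt{2\eta})$. For autonomous rules, $D(Q\|P)\le C(1-\gamma+O(\sqrt\eta))$ as $\eta\to0$.*

We prove (i) and (ii) below, and (iii) in Appendix A. We will often use the variational inequality
$$E_Qf\le D(Q\|P)+\ln E_Pe^f .\tag{1}$$

### A. A single pass

Let $N=\infty$ and $R=1$. Let $Z_{i,t}$ be the rate observed at slot $i$ during pattern $t$. The wiring used for a pattern is chosen before any rate of that pattern is seen. Hence $Z$ has law $P$, whatever the rule.

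Let $\tau_i\in\{0,\dots,T\}$ be the last pattern after which slot $i$ is pruned, with $\tau_i=0$ if there is none. The final partner was observed exactly on the patterns $t>\tau_i$. Therefore
$$X_{i,t}=\begin{cases}V_{i,t},&t\le\tau_i,\\ Z_{i,t},&t>\tau_i,\end{cases}\tag{2}$$
where $V$ has law $P$ and is independent of $(Z,\tau)$.

For $s\in\{0,\dots,T\}^C$, let $\mathcal G_s$ be generated by the entries $Z_{i,t}$ with $t>s_i$.

**Lemma 1.** *Let $Z\sim P$, and let $\tau$ have any joint law with $Z$. The array (2) has density $L=\sum_s\Pr(\tau=s\mid\mathcal G_s)$, and $\|L\|_p\le p^C$ for every $p>1$.*

*Proof.* For bounded $f\ge0$, put $f_s=E[f(Z)\mid\mathcal G_s]$. Integrating over $V$ gives
$$Ef(X)=\sum_sE[\mathbf 1_{\tau=s}f_s]=\sum_sE\big[\Pr(\tau=s\mid\mathcal G_s)f(Z)\big].$$
This identifies $L$ and shows that $E_P[Lf]\le E\max_sf_s$.

Let $E^i_u$ integrate out the first $u$ entries of row $i$, and put $S_ig=\max_uE^i_ug$. Since $f_s=E^1_{s_1}\cdots E^C_{s_C}f$, we have $\max_sf_s\le S_1\cdots S_Cf$.

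With the other rows fixed, $E^i_ug$ is a martingale as $u$ decreases. Doob's inequality with exponent $p'=p/(p-1)$ gives $\|S_ig\|_{p'}\le p\|g\|_{p'}$ for $g\ge0$. Hence $E_P[Lf]\le p^C\|f\|_{p'}$, and duality finishes the proof. ∎

### B. Repeated presentations

*Proof of Theorem 1(i).* Regard the initial partners as contacted in pass 1. If the partner of slot $i$ at the end of pass $r$ was contacted during that pass, let $X_i^{(r)}$ be its vector of $T$ rates. Otherwise let $X_i^{(r)}$ be an independent sample from $\rho^{\otimes T}$.

For $r\ge2$, condition on all that happened before pass $r$, including the full rate vectors of all earlier partners and the earlier $X_i^{(r')}$. The rates observed at a slot after its first pruning in pass $r$ are new, and can be read from a fresh array $Z^{(r)}$. Thus $X^{(r)}$ has the form (2), with $\tau_i=T$ for slots not pruned in that pass. The array $X^{(1)}$ has this form as well. By Lemma 1, any $c$ rows of $X^{(r)}$ have a conditional density of norm at most $p^c$.

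For fixed $j\in\{1,\dots,R\}^C$, let $X^j$ have rows $X_i^{(j_i)}$, and let $L^j$ be its density. This density is a product of conditional densities, one for each pass. Each is a mixture of densities of the kind just described, so it obeys the same norm bound. Integrating from the last pass to the first gives $\|L^j\|_p\le p^C$.

The array $X$ always equals one of the $X^j$. Therefore $L\le\sum_jL^j$ and $\|L\|_p\le(Rp)^C$. Finally, Jensen's inequality gives
$$D(Q\|P)=E_Q\ln L\le\frac{\ln E_PL^p}{p-1}\le C\,\frac{p\ln(Rp)}{p-1}.\qquad∎$$

By Hölder's inequality, every event $\mathcal A$ satisfies
$$Q(\mathcal A)\le(Rp)^C\,P(\mathcal A)^{1-1/p}.\tag{3}$$
In particular, if $P(\mathcal A)\le e^{-bC}$ with $b>a_R$, the choice $p=b$ gives
$$Q(\mathcal A)\le e^{-C(b-1-\ln b-\ln R)}.\tag{4}$$
For $R=1$, a property that random wiring has with probability $e^{-(1+\varepsilon)C}$ remains exponentially unlikely after blind rewiring.

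### C. Autonomous synapses

*Proof of Theorem 1(ii).* Given $y$, the rows of $X$ are independent, so it suffices to take $C=1$. The following is the standard comparison of a random time's total risk with an exponential variable (cf. Pemantle, 1996).

Put $\ell_s=\Pr(\tau=s\mid\mathcal G_s)$ and $A_s=\sum_{u\ge s}\ell_u$. Then $A_s$ is $\mathcal G_s$-measurable, is nonincreasing in $s$, and has $A_0=L$. For $x\ge0$,
$$(L-x)_+\le\sum_s\ell_s\mathbf 1_{A_s>x}.$$
The right side has expectation $\Pr(A_\tau>x)\le P(L>x)$.

The function $H(x)=E_P(L-x)_+$ therefore satisfies $H'\le-H$ almost everywhere, with $H(0)=1$. Hence $H(x)\le e^{-x}$. Since $E_PL=1$, this says that $L$ is dominated in convex order by a standard exponential variable $\mathcal E$. The claims follow from $E\,\mathcal E^p=\Gamma(1+p)$ and $E[\mathcal E\ln\mathcal E]=\Gamma'(2)=1-\gamma$. ∎

## IV. Results

### A. Capacity of one-shot learning

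**Theorem 2.** *Let $R=1$ and let $\rho$ have no atoms. Suppose that $N=\infty$, or that $C\ln N/N\to0$. For every $\alpha\in(0,1)$ and $K\ge1$, the capacity of blind rewiring is*
$$1+\ln K,$$
*and the capacity of autonomous rules is*
$$1-\gamma+\ln K.$$
*For $N=\infty$, the probability of recovering $Y$ tends to zero at every load above $1+\ln K$.*

The wiring contributes $1.443$ bits per synapse in general, and $0.610$ bits for autonomous synapses.

*Proof of the upper bounds.* Writing $Q_y$ for the law of $X$ given $Y=y$, we have
$$I(Y;X,W)\le C\ln K+I(Y;X)\le C\ln K+\max_yD(Q_y\|P).\tag{5}$$
Under the hypotheses, $\eta\to0$ in the finite case. Theorem 1 and Fano's inequality give both upper bounds.

For the last assertion, let $\mathcal A_y$ be the set of arrays from which some state vector $W$ is decoded as $y$. Then $\sum_yP(\mathcal A_y)\le K^C$. Apart from a set of vanishing probability, label sequences have probability at most $e^{-T(h(\alpha)-\varepsilon)}$. By (3) and Jensen's inequality, the success probability is at most
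$$o(1)+p^C\big(K^Ce^{-T(h(\alpha)-\varepsilon)}\big)^{1-1/p}.$$
If $\kappa>1+\ln K$, this tends to zero for small $\varepsilon$ and $p$ close to one. ∎

The matching codes are constructed in Appendix B. In both, the labels designate a rare set of rates for each slot and pattern, and a synapse is pruned whenever its input falls in that set. Pruning erases the last such event from the record of the slot. The time since the last event is thereby extended by a nearly exponential amount.

For autonomous slots this produces the exponential likelihood ratio that is extremal in Section III C. Cooperating slots can also choose jointly, among many alternatives, which rates count as rare. This raises the yield to one nat.

### B. Impact of rehearsal

**Theorem 3.** *Let $N=\infty$ and let $\rho$ have no atoms. With $R$ passes, the capacity is at most $a_R+\ln K$. As $R\to\infty$, it equals*
$$\ln K+\ln R+\ln\ln R+O(1),$$
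*both for general and for autonomous rules. The $O(1)$ term is bounded by an absolute constant.*

The upper bound follows from (5), Theorem 1(i) and Fano's inequality. The lower bound is proved in Appendix C.

If pruning is allowed only at the end of a pass, each final partner is one of $R+1$ independent candidates. Then $L\le(R+1)^C$, and the wiring holds at most $\ln(R+1)$ nats per synapse. Rewiring after every pattern multiplies the number of candidates by about $T$, yet adds only $\ln\ln R+O(1)$ to this bound.

### C. Reading one pattern at a time

The decoders of Theorem 2 examine several patterns together. We now consider readouts that act on a single pattern.

In the *recognition* task, $M$ patterns are presented once and there are no synaptic states. A set $\mathcal R\subset\mathbb R^C$ is fixed before training. With probability tending to one, it must contain the final input vector $X_{\cdot,t}$ of each of the $M$ patterns. An unrelated pattern is accepted with probability $\varphi=\rho^{\otimes C}(\mathcal R)$. The *efficiency* of a sequence of rules and sets, with $C\to\infty$ and any choice of $M$, is $\liminf M\ln(1/\varphi)/C$.

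**Theorem 4.** *Let $N=\infty$ and $R=1$.*

*(i) If $\rho$ has no atoms, the supremum of the recognition efficiencies lies between $\ln2$ and $1$, that is, between $1$ and $1.443$ bits per synapse.*

*(ii) Let $\alpha=1/2$ and $T\ge5.08\,C$. For every blind rule, the probability that the final input vectors are linearly separable according to $Y$ tends to zero as $C\to\infty$.*

Part (ii) allows real weights and a threshold, optimized after training with full access to the data.

*Proof.* The event that all $M$ patterns are accepted has $P$-probability $\varphi^M$. Thus (4) gives the upper bound in (i). The lower bound is proved in Appendix D.

For (ii), any $T$ points in $\mathbb R^C$ admit at most $2\sum_{k\le C}\binom{T-1}k$ affine dichotomies (Cover, 1965). Under $P$, averaged over $Y$, separability therefore has probability at most
$$2e^{-T[\ln2-h(C/T)]}\le2e^{-1.001\,C}.$$
Average (3) over $Y$, apply Jensen's inequality, and take $p=1.001$. ∎

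The representation (2) also identifies an optimal rule for the figure of merit of Tiddia et al. (2023). This is the signal-difference-to-noise ratio $\mathrm{SDNR}=(\langle\mathcal S_c\rangle-\langle\mathcal S_b\rangle)/\sigma_b$, which compares the mean summed input on coding patterns ($Y_t=1$) and on background patterns ($Y_t=0$).

**Proposition 5.** *Let $N=\infty$ and $R=1$, and let all weights be equal. Let $\rho$ have mean $\bar\nu$ and variance $\sigma^2\in(0,\infty)$, and fix labels with $M\ge1$ coding patterns. Among rules that ignore the rates on background patterns, the largest SDNR is*
$$\frac{\sqrt C}{M\sigma}\sum_{k=1}^M\frac{E(B_k)_+}{k}\sim\sqrt{\frac{2C}{\pi M}}\qquad(M\to\infty),$$
*where $B_k$ is a sum of $k$ independent copies of $\nu-\bar\nu$. It is attained by pruning a synapse as soon as the sum of $\nu-\bar\nu$ over the coding patterns it has seen becomes negative.*

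*Proof.* The background entries of $X$ are independent with law $\rho$. With unit weights, $\langle\mathcal S_b\rangle=C\bar\nu$ and $\sigma_b^2=C\sigma^2$.

By (2), the expected excess input of slot $i$, summed over coding patterns, is
$$E\sum_{t>\tau_i,\ Y_t=1}(Z_{i,t}-\bar\nu)\le E\max_{0\le k\le M}B_k .$$
Under the stated rule, the running sum obeys the recursion $w\mapsto(w+\nu-\bar\nu)_+$ of Page (1954). It therefore equals the largest sum over a final segment, and equality holds. Kac's formula (Kac, 1954) gives $E\max_{k\le M}B_k=\sum_{k\le M}E(B_k)_+/k$. The central limit theorem gives $E(B_k)_+\sim\sigma\sqrt{k/2\pi}$. ∎

For $C=5000$, the asymptotic expression reaches the threshold $\mathrm{SDNR}=3.3$ at $M\approx290$. The simulations of Tiddia et al. (2023) reach it at about 30 coding patterns per neuron. The comparison is only indicative, because those simulations use a finite population and a Poisson in-degree.

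## V. Discussion

The number of possible wirings and the number that learning can reach behave very differently. Under the assumptions of Theorem 2, the first grows like $(eN/C)^C$. One pass of blind rewiring can reliably select among only $e^{C+o(C)}$ messages, which is equivalent to multiplying the number of synaptic states by $e$. No change of pruning criterion or rewiring frequency removes this ceiling.

Within the model, an unbounded gain requires rehearsal, and Theorem 3 gives its price. For an unlimited pool, storing $b$ nats per synapse in the wiring takes on the order of $e^b/b$ passes. The other ways around the bound are to guide regrowth towards partners that have not been contacted, or to hold many more synapses during learning than afterwards.

Several limitations remain.

- The rates must be independent across patterns. Persistent differences between presynaptic neurons could be detected and exploited by a rule.
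- The finite-population bound is sharp only for $N\gg C\ln N$. It is not informative for the values $N=10^5$ and $C=5000$ used by Tiddia et al. (2023), and we prove no such bound for several passes.
- The capacity-achieving codes use working memory and exhaustive decoding. They show that the bounds cannot be improved, and are not proposed as biological mechanisms.
- The exact recognition efficiency, between $1$ and $1.443$ bits, is left open.

## Bibliography

Bellec, G., Kappel, D., Maass, W., and Legenstein, R. (2018). Deep rewiring: training very sparse deep networks. arXiv:1711.05136.

Cairoli, R. (1970). Une inégalité pour martingales à indices multiples et ses applications. *Séminaire de Probabilités IV*, 1–27.

Chklovskii, D. B., Mel, B. W., and Svoboda, K. (2004). Cortical rewiring and information storage. *Nature* 431, 782–788.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14, 326–334.

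Cover, T. M., and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

Fauth, M., et al. (2026). Rewiring of adult neural networks – learning from structural plasticity across multiple scales. arXiv:2610.18024.

Gel'fand, S. I., and Pinsker, M. S. (1980). Coding for channel with random parameters. *Probl. Control Inf. Theory* 9, 19–31.

Kac, M. (1954). Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Math. J.* 21, 501–509.

Knoblauch, A., Körner, E., Körner, U., and Sommer, F. T. (2014). Structural synaptic plasticity has high memory capacity and can explain graded amnesia, catastrophic forgetting, and the spacing effect. *PLoS ONE* 9, e96485.

Knoblauch, A., Palm, G., and Sommer, F. T. (2010). Memory capacities for synaptic and structural plasticity. *Neural Comput.* 22, 289–341.

Kumar, T., Luo, K., and Sellke, M. (2024). No free prune: information-theoretic barriers to pruning at initialization. arXiv:2402.01089.

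Lastras-Montaño, L. A., Franceschini, M., Mittelholzer, T., and Sharma, M. (2008). Rewritable storage channels. IBM Research Report RC24653.

Mocanu, D. C., et al. (2018). Scalable training of artificial neural networks with adaptive sparse connectivity inspired by network science. *Nat. Commun.* 9, 2383.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika* 41, 100–115.

Pemantle, R. (1996). Maximum variation of total risk. *Statist. Probab. Lett.* 28, 285–289. arXiv:math/0404084.

Stepanyants, A., Hof, P. R., and Chklovskii, D. B. (2002). Geometry and structural plasticity of synaptic connectivity. *Neuron* 34, 275–288.

Tiddia, G., Sergi, L., and Golosio, B. (2023). A theoretical framework for learning through structural plasticity. arXiv:2307.11735.

Xu, Y., Ohzeki, M., and Kabashima, Y. (2025). Storage capacity of perceptron with variable selection. arXiv:2512.01861.

## Appendix A: Finite presynaptic population

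We prove Theorem 1(iii). The difficulty is that a final partner may have been connected earlier, so that its past rates have influenced the rule. We bound the effect by comparing the same rule at finite and infinite $N$. Call the resulting laws $Q^N$ and $Q^\infty$, and put $m=N-C$.

**Separating rates from regrowth.** Arrange the neurons in $N$ positions, the first $C$ being the slots. Pruning slot $i$ after pattern $t$ swaps position $i$ with a position $U_{t,i}$. The $U_{t,i}$ are independent and uniform on the last $m$ positions.

Let $\tilde Z_{a,t}$ be the rate, in pattern $t$, of the neuron then at position $a$. The arrangement during pattern $t$ is independent of the rates of that pattern. Hence $\tilde Z$ has independent entries of law $\rho$, and is independent of $U$ and of the rule's randomness $\omega$.

By blindness, all pruning decisions are functions of $\omega$ and the first $C$ rows $Z$ of $\tilde Z$. Thus
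$$\Xi=\big(\tau,(Z_{i,t})_{t>\tau_i}\big)$$
has the same law as for $N=\infty$. Moreover, given $(\tilde Z,\omega)$, the $U_{t,i}$ remain independent and uniform.

**Comparing the initial segments.** Order the slots lexicographically by $(\tau_i,i)$. Let $V_k$ be the initial segment $(X_{i,t})_{t\le\tau_i}$ of the $k$th slot in this order. For $N=\infty$, these segments have independent entries of law $\rho$ given $\Xi$. Writing $\rho^\otimes$ for a product law of the appropriate size, the chain rule gives
$$D(Q^N\|Q^\infty)\le\sum_k\delta_k,\qquad \delta_k=E\,D\big(\mathrm{Law}(V_k\mid\Xi,V_{<k})\,\big\|\,\rho^\otimes\big).$$

Fix $k$, and let $i$ be the $k$th slot. Let $A$ be the array of rates, on patterns $t\le\tau_i$, of the $m$ neurons that are unconnected just before the last swap of slot $i$. Order its rows by neuron index. If $\tau_i=0$, both $A$ and $V_k$ are empty.

The variables $\Xi$, $V_{<k}$ and $A$ are determined by $\tilde Z$, $\omega$ and the earlier swaps. Given them, $V_k$ is therefore a uniformly chosen row of $A$. Relative entropy is convex, and is superadditive over coordinates when the reference law is a product. With the chain rule, this gives
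$$m\,\delta_k\le E\,D\big(\mathrm{Law}(A\mid\Xi,V_{<k})\,\|\,\rho^\otimes\big)\le E\,D\big(\mathrm{Law}(A,V_{<k},(Z_{i',t})_{t>\tau_{i'}}\mid\tau)\,\|\,\rho^\otimes\big).$$

The variables in the last expression are *distinct* entries of the original array $\nu$. Indeed, the final partners of earlier slots are not among the rows of $A$. Slot $i$ and the later slots contribute only patterns $t>\tau_i$.

The positions of these entries are determined by a variable $\Theta$, consisting of $\tau$, the final wiring, and the wiring just before the swap. It takes at most $[(T+1)N^2]^C$ values. Conditioning on $\Theta=\vartheta$ gives $\nu$ a density at most $1/\Pr(\Theta=\vartheta)$ relative to its product law. By projection and convexity, the last expression is at most the entropy of $\Theta$, hence at most $C\ln[(T+1)N^2]$. Therefore $\delta_k\le\eta$ and
$$D(Q^N\|Q^\infty)\le C\eta .$$

**Transferring the bound.** Let $L=dQ^\infty/dP$. Apply (1) to $Q^N$ and $Q^\infty$ with $f=\theta\ln L$, where $\theta>0$:
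$$D(Q^N\|P)=D(Q^N\|Q^\infty)+E_{Q^N}\ln L\le C\eta+\frac{C\eta+\ln E_PL^{1+\theta}}\theta .$$
Lemma 1 gives $\ln E_PL^{1+\theta}\le C(1+\theta)\ln(1+\theta)\le C(\theta+\theta^2/2)$. The choice $\theta=\sqrt{2\eta}$ proves the first bound. For autonomous rules, use Theorem 1(ii) and $\ln\Gamma(2+\theta)=(1-\gamma)\theta+O(\theta^2)$. ∎

## Appendix B: Codes that attain the capacity

### 1. Writing on a group of slots

Let $F$ be the distribution function of $\rho$, and fix $q\in(0,1)$. Given a *shift* $u\in[0,1)$, the *mark* of a rate $\nu$ is $1$ if $(F(\nu)+u)\bmod1<q$, and $0$ otherwise. The mark is Bernoulli$(q)$ if $\nu\sim\rho$ and $u$ is fixed. It is also Bernoulli$(q)$ if $\nu$ is fixed and $u$ is uniform.

Let $\mathsf B$ be the law of $n$ independent Bernoulli$(q)$ letters. A *scheme* consists of a law $\mathsf P$ on words $b\in\{0,1\}^n$, and a criterion that decides from $b_1,\dots,b_k$ whether to prune after step $k$. Draw $b\sim\mathsf P$, and replace all letters up to the last pruning by independent Bernoulli$(q)$ letters. Call the resulting law $\mathsf Q$. Put
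$$d_k=E_{\mathsf P}D\big(\mathsf P(b_k\in\cdot\mid b_{<k})\,\|\,\mathrm{Bernoulli}(q)\big),\qquad\text{so that}\quad\sum_kd_k=D(\mathsf P\|\mathsf B).$$

Fix $\varepsilon>0$, a group of $c$ slots with $c$ proportional to $C$, and a window of $n$ consecutive patterns. A *key* consists of $n$ lists. List $k$ contains $\lceil e^{c(d_k+\varepsilon)}\rceil$ independent uniform vectors of shifts in $[0,1)^c$. Choosing one vector from each list turns the rates of the group in the window into $c$ words.

We use the standard estimate of the method of types (Cover and Thomas, 2006). For $c$ independent samples from a law $\mathsf B$ on a fixed finite set, each possible empirical law $\mathsf P'$ occurs with probability $e^{-cD(\mathsf P'\|\mathsf B)+O(\ln c)}$.

**Lemma 2.** *Suppose that $N=\infty$ or $C/N\to0$, and that the neuron prunes $O(C)$ times in total. Given a random key, there is a blind rule for the group with the following property. With probability tending to one, some choice of one vector per list turns the final rates into words whose empirical law is within $\varepsilon$ of $\mathsf Q$ in total variation. If $\mathsf P=\mathsf B$, lists of length one suffice and the rule is autonomous.*

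*Proof.* Choose empirical laws $\mathsf P_c$ of $c$ words that converge to $\mathsf P$. At step $k$, select the first vector in list $k$ that makes the empirical law of the observed words $(b_1,\dots,b_k)$ equal to the corresponding marginal of $\mathsf P_c$. Then prune each slot according to the scheme.

Condition on the past and the current rates, and group the slots by $b_{<k}$. The estimate above shows that each vector succeeds independently with probability $e^{-c(d_k+o(1))}$. So all $n$ selections succeed with probability tending to one. If $\mathsf P=\mathsf B$, use the only vector in each list; the observed empirical law then converges to $\mathsf B$.

Suppose that the final partner of a slot had not been connected before. Its rates up to the last pruning were never observed. Given the observations, the key and the swaps, their marks are independent Bernoulli$(q)$ variables. This covers all slots when $N=\infty$. For finite $N$, each regrowth selects an earlier partner with probability $O(C/N)$, so it covers all but $o(c)$ slots with high probability. The law of large numbers completes the proof. ∎

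### 2. Decoding

We show that every $\kappa<\ln K+\Delta$ is achievable, where
$$\Delta=D(\mathsf Q\|\mathsf B)-D(\mathsf P\|\mathsf B),$$
provided $\Delta>0$.

Use $c=\lfloor(1-\varepsilon)C\rfloor$ slots and the last $n$ patterns as the window. With probability tending to one, the first $T-n$ labels lie in a typical set of size at most $e^{C(\kappa+\varepsilon)}$. Encode this set injectively by pairs $(W,\mu)$, where $\mu$ takes $\lceil K^{-C}e^{C(\kappa+\varepsilon)}\rceil$ values. Give each $\mu$ an independent key. The rule knows $\mu$ when the window starts, and applies Lemma 2 with its key.

The decoder accepts any value whose key has the property in Lemma 2. The true value is accepted with probability tending to one. The key of any other value is independent of $X$, so each choice of vectors from it gives $c$ independent words of law $\mathsf B$. A union bound over these choices shows that it is accepted with probability at most
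$$\exp\{-c[\Delta-\zeta(\varepsilon)]+o(c)\},$$
where $\zeta(\varepsilon)\to0$ as $\varepsilon\to0$. For small $\varepsilon$, the probability that any wrong value is accepted tends to zero.

It remains to store the last $n$ labels. Give each a group of $\lfloor\varepsilon C/n\rfloor$ unused slots. If $Y_t=1$, prune the slots of its group whose rate in pattern $t$ is below the median. Otherwise do nothing. The fraction of final rates above the median tends to $3/4$ or $1/2$, respectively, which reveals $Y_t$.

By averaging, some fixed collection of keys has vanishing error probability. If $\mathsf P=\mathsf B$, the whole rule is autonomous.

### 3. The two optimal schemes

In both schemes, prune whenever the mark is $1$. Put $\beta=1-q$, and let $g(b)\in\{0,\dots,n\}$ be the number of zeros at the end of $b$. Then $\mathsf B(g=j)=q\beta^j$ for $j<n$, and $\mathsf B(g=n)=\beta^n$. Take $q=n^{-1/2}$.

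**Autonomous slots.** Take $\mathsf P=\mathsf B$. The density formula of Lemma 1 gives
$$\frac{\mathsf Q(b)}{\mathsf B(b)}=\begin{cases}q(g+1),&g<n,\\ nq+1,&g=n.\end{cases}$$
Under $\mathsf B$, this ratio converges in distribution to a standard exponential as $n\to\infty$. Since $x\ln x$ is continuous and bounded below, Fatou's lemma gives $\liminf\Delta\ge1-\gamma$.

**Cooperating slots.** Put $\theta=-\ln\beta\ge q$. Since $E_{\mathsf B}e^{\theta g}=nq+1$, we may take
$$\mathsf P(b)=\frac{\mathsf B(b)\,e^{\theta g(b)}}{nq+1}.$$
Then $D(\mathsf P\|\mathsf B)=\theta E_{\mathsf P}g-\ln(nq+1)$. By (1), $D(\mathsf Q\|\mathsf B)\ge\theta E_{\mathsf Q}g-\ln(nq+1)$.

Each value $g=j<n$ has $\mathsf P$-probability $q/(nq+1)$. For such a word, the first $n-j$ letters are resampled, which increases $g$ by $\sum_{k=1}^{n-j}\beta^k$ on average. Hence
$$\Delta\ge\theta(E_{\mathsf Q}g-E_{\mathsf P}g)=\frac{\theta\beta}{nq+1}\sum_{j=0}^{n-1}(1-\beta^{n-j})\ge\beta\,\frac{nq-1}{nq+1}.$$
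This tends to $1$ as $n\to\infty$, and Theorem 2 follows. ∎

## Appendix C: The lower bound with rehearsal

Put $S=\lfloor(R-1)/2\rfloor$ and assume $S\ge4$. Take $q=1/2$ and $n=\lfloor\log_2(S\log_2S)\rfloor$, so that $\log_2S\le n\le2\log_2S$.

The first pass reveals all the labels. As in Appendix B, they determine $W$ and a key with one vector per list. Each slot then performs up to $S$ *trials*, each lasting two passes and starting from a fresh partner. A fresh partner is obtained by pruning at the end of the preceding pass.

In the first pass of a trial, the slot prunes at every mark in the window. In the second, it keeps its partner and reads that partner's full word, and hence $g$. For $j\le n$,
$$\Pr(g\ge j)=\beta^j+\sum_{a<j}q\beta^a\beta^{j-a}=2^{-j}(1+j/2).$$

Divide the trials into phases $k=1,\dots,\lfloor n/4\rfloor$. Phase $k$ has $\lfloor S2^{-k}\rfloor\ge S2^{-k-1}$ trials. In that phase, a partner with $g\ge n-2k$ is kept forever. Each trial succeeds with probability at least
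$$4^k2^{-n}\,n/4\ge4^k/(4S).$$
The law $\mathsf Q$ of the final word therefore satisfies
$$\mathsf Q(n-g>2k)\le e^{-2^k/8},\qquad1\le k\le\lfloor n/4\rfloor .$$
Since also $n-g\le n$, the mean of $n-g$ under $\mathsf Q$ is bounded by an absolute constant.

Take $f=(2g-n-1)\ln2$. Then $E_{\mathsf B}e^f\le\sum_{j=0}^n2^{j-n-1}\le1$, and (1) gives
$$D(\mathsf Q\|\mathsf B)\ge n\ln2-O(1)=\ln R+\ln\ln R-O(1).$$
The final words of different slots are independent. The decoder of Appendix B thus achieves every load below $\ln K+D(\mathsf Q\|\mathsf B)$. The rule is autonomous, so Theorem 3 follows. ∎

## Appendix D: Recognition with one bit per synapse

**The scheme.** Take $q=1/2$, $\xi_k=2b_k-1$ and $\theta=n^{-1/4}$. Prune when the sum of the $\xi_k$ since the last pruning becomes negative. As in Proposition 5, the retained letters have sum
$$w(b)=\max_{0\le s\le n}\sum_{k>s}\xi_k .$$
Let $\mathsf P$ be proportional to $\mathsf B\,e^{\theta w}$. Resampled letters have mean $\xi$ equal to zero, so $E_{\mathsf Q}\sum_k\xi_k=E_{\mathsf P}w$. Applying (1) to each one-letter marginal $\mathsf Q_k$ gives
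$$\Delta_1:=\sum_kD(\mathsf Q_k\|\mathsf B_k)-D(\mathsf P\|\mathsf B)\ge\ln\frac{E_{\mathsf B}e^{\theta w}}{\cosh^n\theta}.$$

Let $\Sigma=\sum_k\xi_k$. The reflection principle gives $\mathsf B(w=j)=\mathsf B(\Sigma=j)+\mathsf B(\Sigma=j+1)$ for $j\ge0$. Hence
$$\frac{E_{\mathsf B}e^{\theta w}}{\cosh^n\theta}\ge(1+e^{-\theta})\,\mathsf B_\theta(\Sigma\ge1),$$
where under $\mathsf B_\theta$ the $\xi_k$ are independent with mean $\tanh\theta$. Since $n\tanh\theta\gg\sqrt n$, we obtain $\liminf_{n\to\infty}\Delta_1\ge\ln2$.

**Spreading the gain over the patterns.** Fix $M\ge2n$. Use $M-n+1$ groups of $c$ slots. Group $r$ applies Lemma 2 to the patterns $r,\dots,r+n-1$, with its own key.

For $n\le t\le M-n+1$, define $\mathcal R_t\subset\mathbb R^C$ as follows. An input vector belongs to $\mathcal R_t$ if, for every $k\le n$, list $k$ of group $t-k+1$ contains a vector under which the fraction of marked slots in that group is within $\varepsilon$ of $\mathsf Q(b_k=1)$. By Lemma 2, $X_{\cdot,t}\in\mathcal R_t$ with probability tending to one.

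The $n$ conditions involve disjoint groups. A union bound over each list therefore gives, for every choice of keys,
$$\rho^{\otimes C}(\mathcal R_t)\le\exp\{-c[\Delta_1-\zeta(\varepsilon)]+o(c)\},$$
where again $\zeta(\varepsilon)\to0$ as $\varepsilon\to0$.

Give each of the remaining $2(n-1)$ patterns a separate group of $6c$ slots, which prunes the inputs below the median in that pattern. Let $\mathcal R_t$ require that a fraction at least $3/4-\varepsilon$ of this group lie above the median. The stored pattern satisfies this with probability tending to one. For small $\varepsilon$, an unrelated pattern does so with probability at most $2^{-c}$, because $6\,D(\mathrm{Bernoulli}(3/4)\|\mathrm{Bernoulli}(1/2))>0.78>\ln2$.

Take $\mathcal R=\bigcup_t\mathcal R_t$, and fix the keys by averaging. The construction fits in $C$ slots when $c=\lfloor C/(M+12n)\rfloor$. Its efficiency is at least
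$$\frac M{M+12n}\,\min\{\Delta_1-\zeta(\varepsilon),\ \ln2\}.$$
Letting $\varepsilon\to0$, then $M\to\infty$, and finally $n\to\infty$ proves the lower bound in Theorem 4(i). ∎
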